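# Relative Synaptic Noise Separates Plastic from Static Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact weights, static analog recurrent neural networks (RNNs), bi-valued plastic RNNs and general plastic RNNs have the same super-Turing power. We show that this equivalence breaks down when the synapses are imprecise. In our model, an adversary multiplies every weight, afresh at each time step, by a factor in $[1/K,K]$. There is no additive noise, and the network must answer correctly on every run. When the input is read once in real time, static first-order networks decide exactly the regular languages, even with real weights and however close $K>1$ is to 1. Bi-valued plastic networks retain only $O(\log\log n)$ bits about the first $n$ input symbols. General plastic networks still decide every language, however large $K$ is, and with one threshold cell they decide exactly **P/poly** in polynomial time. The price is that some weights must become doubly exponentially small. Finally, if the input is presented repeatedly and threshold cells are allowed, one synapse that gradually fades, at a rate unknown to the network, suffices to decide every recursive language. Static networks cannot even decide palindromes in that setting.

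*Keywords*: Recurrent neural networks; plasticity; multiplicative noise; super-Turing; regular languages; dynamic range.

## 1. Introduction

A biological synapse does not hold its strength to arbitrary precision. Its size fluctuates, and the fluctuations are roughly proportional to the size itself [9]. Digital hardware has a similar defect, since evaluating a network in floating-point arithmetic amounts to perturbing each weight by a small relative error at each step [10].

Cabessa and Siegelmann [1] proved that RNNs whose weights change over time have the same super-Turing power as static RNNs with real weights. They proposed plasticity as an observable substitute for infinitely precise weights, and argued that it is essential to neural computation. An equivalence cannot by itself establish the second point, because whatever their plastic networks decide, some static network decides too. Two questions remain. Does the power of plasticity survive when no weight is precise? If so, does plasticity then achieve something that no static network can?

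We answer both questions positively for worst-case relative noise. Static networks collapse to finite automata under any positive amount of it. General plastic networks tolerate errors by any prescribed factor, and with one threshold cell they keep exactly their super-Turing power. Bi-valued plasticity, which is as strong as general plasticity in the exact model, loses almost all of its memory. Table 1 summarizes the situation.

**Table 1.** Power of RNNs that read their input once, in real time.

| Weights | Exact | Under relative noise |
|---|---|---|
| Static, rational | Turing | regular languages |
| Static, real | super-Turing | regular languages |
| Plastic, bi-valued | super-Turing | $O(\log\log n)$ bits of memory |
| Plastic, general | super-Turing | all languages; with one threshold cell, **P/poly** in polynomial time |

The classical limitations of noisy networks do not yield these results. They rest on a bounded state space having only finitely many distinguishable regions. Under relative noise, a single cell has infinitely many distinguishable orders of magnitude, and our plastic networks do compute with them. What prevents static networks from doing so is a symmetry. Any slight distortion of the logarithmic scale of activations, applied to a suitably chosen run, gives another legal run.

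The plasticity needed to escape this symmetry can be very simple. If the input is repeated and threshold cells are available, it is enough that one synapse decays towards zero. That synapse carries no advice, and the network need not know its rate of decay. In this setting, passive forgetting is enough to make a network Turing universal.

## 2. The Model

A network has $N$ cells $x_1,\dots,x_N$, all initially 0. The data line, the validation line and the constant 1 are treated as three further sources, so there are $m=N+3$ sources $x_j$ in all. The dynamics is

$$x_i(t+1)=f_i\Big(\sum_{j=1}^{m}\theta_{ij}(t)\,w_{ij}(t)\,x_j(t)\Big).\tag{1}$$

Each $f_i$ is one of three functions:

- the saturated-linear function $\sigma(z)=\min(1,\max(0,z))$;
- the rectifier $\max(0,z)$;
- the threshold function, equal to 1 if $z>0$ and to 0 otherwise.

A network is *sigmoidal* if all its cells use $\sigma$. Sigmoidal networks with all $\theta_{ij}(t)=1$ form the model of Ref. 1. Networks that mix saturated-linear and threshold cells are also standard [15].

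The weights $w_{ij}(t)$ are real, uniformly bounded and independent of the input. A network is *static* if they do not depend on $t$, and *plastic* in general. It is *bi-valued* if its time-dependent weights take only two values. Its *dynamic range* $R(n)$ is the least $R\ge1$ such that all nonzero weights used before time $n$ have absolute value in $[2^{-R},2^R]$. Logarithms are in base 2 unless stated otherwise.

Let $K>1$. A *$K$-run* is any evolution (1) with all $\theta_{ij}(t)\in[1/K,K]$. The factors may depend on the synapse, the time and the input. They affect input weights and biases too.

We use the input-output protocol of Ref. 1. A nonempty binary word $u$ arrives on the data line at one bit per step, while the validation line is 1. Both lines are 0 afterwards. A run *answers* $b\in\{0,1\}$ at time $\tau>|u|$ if two output cells $(y_v,y_d)$ equal $(0,0)$ before time $\tau$ and $(1,b)$ at time $\tau$. A network *decides $L$ under noise $K$* if every $K$-run on every word $u$ answers, with $b=1$ exactly when $u\in L$. It does so *in time $T$* if always $\tau\le T(|u|)$.

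In Sec. 4.3 we also use *repeated input*. There the word, followed by one blank step, is presented over and over, and the output cells are inspected only at times that are multiples of $|u|+1$.

The *residual* of a word $p$ is the set $\{q:pq\in L\}$. We write $r_L(n)$ for the number of residuals of words of length $n$. Thus $\log r_L(n)$ is the number of bits that must be remembered after $n$ symbols.

## 3. The Computational Power of Exact and Noisy RNNs: Previous Work

The exact sigmoidal model is described by results of Siegelmann and Sontag [2,3] and of Cabessa and Siegelmann [1]. A model is called *super-Turing* if it decides exactly **P/poly** in polynomial time and every language in exponential time.

**Theorem 1 (Refs. 1–3).** *Without noise, static rational networks decide exactly the recursive languages. Static real networks, bi-valued plastic networks and general plastic networks are super-Turing.*

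Cabessa and Strozecki [4] refined this picture into hierarchies indexed by the Kolmogorov complexity of the weights. These constructions store data in the low-order digits of activation values, which relative noise destroys.

Casey [5] and Maass and Orponen [6] showed that analog noise reduces bounded systems to finite automata. Maass and Sontag [7] obtained a stronger collapse for Gaussian noise, and Ref. 8 extends both results. These works are the closest to our Theorem 3. Their arguments need noise that blurs nearby states uniformly, whereas relative noise vanishes near zero.

Theorem 8(a) of Ref. 1 asserts the collapse to regular languages for plastic networks as well. That statement needs a restriction on the patterns of plasticity. Saturated Boolean cells ignore small bounded noise, and a bi-valued bias can signal an arbitrary set of input lengths.

On the positive side, Turing machines can be simulated robustly by specially designed analytic maps on unbounded spaces [11,12]. Those maps are not networks of the form (1), and their errors are additive. On a logarithmic scale, our activations resemble the drifting clocks of perturbed timed and hybrid systems [13,14], which have been studied for reachability as the perturbation tends to zero.

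## 4. Results

Throughout this section, $K>1$ is arbitrary. The networks that we construct may depend on $K$. All proofs are in Appendix A.

### 4.1. *The computational power of static and bi-valued networks*

The first result bounds the memory of any network by the dynamic range of its weights. It holds regardless of the computation time.

**Theorem 2.** *If a network with $N$ cells and dynamic range $R(n)$ decides $L$ under noise $K$, then*

$$r_L(n)\le C\,\big(R(n)\log(n+2)\big)^N,$$

*where $C$ depends only on $N$ and $K$.*

For a static network, the same bound applies to all words of length at most $n$ together. No nonregular language has so few residuals.

**Theorem 3.** *A language is decided under noise $K$ by some static network if and only if it is regular. Rational sigmoidal networks suffice.*

The language $\{0^k1^k:k\ge1\}$ has $r_L(n)\ge n/2$, and the palindromes have $r_L(n)=2^n$. Theorem 2 therefore has the following consequence.

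**Corollary 4.** *Under noise $K$:*

(a) *Every language decided by a bi-valued network satisfies $\log r_L(n)=O(\log\log n)$. In particular, no such network decides $\{0^k1^k:k\ge1\}$. The same holds whenever the nonzero weights are bounded away from zero.*

(b) *Every network that decides the palindromes has $R(n)=2^{\Omega(n)}$.*

### 4.2. *The computational power of general plastic networks*

The dynamic range required by Corollary 4(b) is also sufficient, for all languages.

**Theorem 5.** *Plastic networks with threshold cells are super-Turing under noise $K$. More precisely:*

(a) *A language is decided in polynomial time under noise $K$ by such a network if and only if it belongs to* **P/poly**.

(b) *Every language is decided in exponential time under noise $K$ by such a network.*

*In both parts it suffices to use rational weights with $R(n)=2^{O(n)}$, one threshold cell, and an absolute constant number of saturated-linear cells.*

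The threshold cell is needed for speed only. Hence the separation from static and bi-valued networks already holds for the networks of Ref. 1.

**Theorem 6.** (a) *Every language is decided under noise $K$ by some rational sigmoidal plastic network.*

(b) *A network without threshold cells that decides the palindromes under noise $K$ needs time $2^{\Omega(n)}$ on inputs of length $2n$.*

### 4.3. *The computational power of one fading synapse*

Repeating the input does not make static networks universal.

**Theorem 7.** *If a static network decides $L$ under noise $K$ with repeated input, then $\log r_L(n)=O((\log n)^{2N})$. In particular, no static network decides the palindromes in this way, whatever its running time.*

Call a sequence $w(t)\in(0,1]$ *fading* if $w(t)\to0$ and $\frac12\le w(t+1)/w(t)\le2$ for all $t$. Examples are $2^{-t}$ and $1/(t+1)$. The sequence need not be monotone or computable.

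**Theorem 8.** *Consider networks with threshold cells and repeated input, in which all weights are static except for one weight $w(t)$.*

(a) *For every recursive language $L$, there is one such network, with rational static weights, that decides $L$ under noise $K$ for every fading sequence $w$.*

(b) *For $w(t)=2^{-t}$, these networks decide under noise $K$ exactly the recursive languages, and in polynomial time exactly* **LOGSPACE**.

## 5. Discussion

Real weights and plastic weights are interchangeable in the exact model, but they behave very differently under relative noise. The information in the digits of a weight is lost, while its order of magnitude survives. A plastic synapse can pass through infinitely many orders of magnitude, so it can shift the logarithm of an activation by a large amount with only a bounded error. A static network needs many steps to make such a shift, and each step adds an error.

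The results also show what this robustness costs. By Theorem 2, retaining a constant fraction of the input requires doubly exponentially small weights. Theorem 5 should therefore not be read as a recipe for physical hypercomputation. It shows that the precision of the weights can be traded entirely for dynamic range, and Corollary 4(b) shows that the range used is optimal up to the constant in the exponent.

Our noise preserves signs and zeros, and the constructions rely on the absence of additive noise. The impossibility results rely on errors that vary in time and on correctness being required for every run. We claim nothing about errors frozen in time, or about random noise with a permitted probability of failure.

## 6. Conclusion

Under worst-case relative noise and real-time input, plasticity is necessary for deciding any nonregular language, and sufficient for deciding all languages. Several questions remain open. We have not characterized the bi-valued class exactly. We do not know whether static networks with repeated input decide only regular languages, nor whether Theorem 3 extends to independent random noise with bounded error probability.

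## Appendix A. Proofs of the Results

### A.1. *Deforming a run*

We begin with the two technical lemmas behind Theorems 2, 3 and 7.

Choose $c\in(0,\frac14]$ with $(1+c)/(1-2c)\le K$. Given $R\ge1$, put

$$\varepsilon=\log(1+c^2/2),\qquad B=2R+\log(4m/c^2).$$

A *$K$-segment* is a finite evolution (1) with factors in $[1/K,K]$, starting from any nonnegative state. In this subsection, all nonzero weights of a segment have absolute value in $[2^{-R},2^R]$. The *level* of a value $x>0$ is $-\log x$. Level 0 occurs in every segment, through the constant source.

For a given cell and time, let

$$P=\sum_{w_{ij}>0}w_{ij}x_j,\qquad Q=\sum_{w_{ij}<0}|w_{ij}|x_j.$$

A segment is *cautious* if its noise follows this rule. If $P-Q\le cP$, the negative weights are multiplied by $K$. Since $KQ\ge K(1-c)P\ge P$, the cell then takes the value 0, and we call it *silenced*. Otherwise no weight is perturbed, and the net input is $z=P-Q>cP$. Cautious segments thus avoid near-cancellations.

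Call a source *active* for the cell if $w_{ij}x_j\ne0$. If there is an active source, let $a$ be the least level of one, and put $Z=\max(P,Q)$. Then

$$2^{-a-R}\le Z\le m2^{-a+R}.\tag{A.1}$$

If the cell is not silenced, then $cZ<z\le Z$, so the level of $z$ is within $B$ of $a$. Hence *in a cautious segment, every new level is either 0 or within $B$ of a level of the previous step.*

**Lemma 9.** *Consider a cautious segment. Let $\psi:\mathbb R\to\mathbb R$ be increasing, with $\psi(0)=0$. Suppose that*

$$|\psi(b)-\psi(a)-(b-a)|\le\varepsilon\tag{A.2}$$

*whenever $a$ is a level occurring in the segment and $a\le b\le a+B$. Replace every value $2^{-a}$ by $2^{-\psi(a)}$, and leave the zeros unchanged. The result is a $K$-segment with the same weights and inputs.*

**Proof.** The inputs and the constant source are unchanged, because $\psi(0)=0$. Fix a cell and a time. We must find noise factors that produce the required new value. If there is no active source, that value is 0 and there is nothing to prove. Otherwise let $a$ and $Z$ be as above, and put $s=2^{a-\psi(a)}$. Primes denote quantities computed from the replaced values.

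An active source of level at most $a+B$ satisfies $|x_j'/s-x_j|\le(c^2/2)x_j$, by (A.2). For any other active source, monotonicity of $\psi$ shows that both $x_j$ and $x_j'/s$ are at most $2^{-a-B+1}$. By (A.1), the sum of $|w_{ij}|\,|x_j'/s-x_j|$ over these other sources is at most $m2^{2R-B+1}Z=c^2Z/2$. Therefore

$$|P'/s-P|\le c^2Z,\qquad|Q'/s-Q|\le c^2Z.\tag{A.3}$$

Suppose the cell is silenced. Then $Q\ge(1-c)Z$, so $P'/Q'\le(1+c)/(1-2c)\le K$. Multiplying the negative weights by $K$ gives the value 0 again.

Suppose it is not silenced. Then $Z=P<z/c$, and (A.3) shows that $z'=P'-Q'$ satisfies

$$(1-2c)\,sz\le z'\le(1+2c)\,sz.\tag{A.4}$$

There are three cases.

*The cell is a threshold cell.* Since $z'>0$, it takes the value 1 without any noise.

*The cell is a rectifier, or it uses $\sigma$ and $z\le1$.* Let $b$ be the level of $z$. The required value is $z^*=2^{-\psi(b)}$, which is at most 1 if $z\le1$. Both $a$ and $b$ occur in the segment and $|a-b|\le B$, so $z^*/(sz)\in[2^{-\varepsilon},2^{\varepsilon}]$. By (A.4) and the choice of $c$, the ratio $z^*/z'$ lies in $[1/K,K]$. Use this ratio as the factor of every incoming weight.

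*The cell uses $\sigma$ and $z>1$.* It suffices to show that $Kz'\ge1$. By (A.1), $a\le B$. If $a\ge-B$, then $s\ge2^{-\varepsilon}$, and (A.4) gives the claim. If $a<-B$, then $\psi(a)\le\psi(a+B)-B+\varepsilon\le-B+\varepsilon$. Hence $z'\ge(1-2c)c\,2^{-\psi(a)-R}\ge1$. ∎

Fix $\ell\ge1$ and put $\eta=\varepsilon/(8NB)$. A gap $g>0$ has *class* $\infty$ if $g>(2\ell+2)B$, and class $\lceil\eta^{-1}\ln(1+g/B)\rceil$ otherwise. There are $O(R\log(\ell+2))$ classes.

Given two states $x$ and $y$, let $a_0<\dots<a_k$ list 0 and the distinct levels of their nonzero coordinates. The *shape* of $(x,y)$ records:

- which coordinates are zero;
- the position in the list of 0 and of each remaining coordinate;
- the class of each gap $a_i-a_{i-1}$.

Since $k\le2N$, there are $O((R\log(\ell+2))^{2N})$ shapes. If $x=0$, then $k\le N$, and there are $O((R\log(\ell+2))^{N})$ shapes. The implied constants depend only on $N$ and $K$.

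**Lemma 10.** *Suppose a cautious segment of at most $\ell$ steps leads from $x$ to $y$, and $(x',y')$ has the same shape as $(x,y)$. Then some $K$-segment with the same weights and inputs leads from $x'$ to $y'$.*

**Proof.** Let $a_0'<\dots<a_k'$ be the list for $(x',y')$. Define a continuous increasing function $\psi$ with $\psi(a_i)=a_i'$ as follows. It has slope 1 outside $[a_0,a_k]$, and it is affine on each gap of finite class. On a gap of class $\infty$, it has slope 1 on the two end pieces of length $(\ell+1)B$, and it is affine on the middle piece. Then $\psi(0)=0$, and it remains to check (A.2).

Every level $a$ of the segment is within $\ell B$ of some $a_i$. Hence $[a,a+B]$ does not meet the interior of any middle piece.

Two gaps $g,g'$ of the same finite class satisfy $|g-g'|\le2\eta(g+B)$. The contribution of such a gap to the left side of (A.2) is therefore at most

$$\frac{\min(g,B)}{g}\cdot2\eta(g+B)\le4\eta B.$$

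There are at most $2N$ gaps, so the total is at most $8N\eta B=\varepsilon$. Lemma 9 applies. ∎

### A.2. *Bounds on memory*

**Proof of Theorem 2.** Take $\ell=n$ and $R=R(n)$. For a word $p$ of length $n$, let $y_p$ be the state reached by the cautious run after reading $p$. Suppose that $(0,y_p)$ and $(0,y_{p'})$ have the same shape. By Lemma 10, some $K$-run on $p$ reaches $y_{p'}$.

For every $q$, there are then $K$-runs on $pq$ and on $p'q$ that coincide from time $n$ on. They give the same answer, so $p$ and $p'$ have the same residual. Thus $r_L(n)$ is at most the number of shapes with $x=0$. ∎

Boolean logic is immune to the noise. On values $x_j\in\{0,1\}$, the cells

$$\sigma\Big(K\sum_jx_j\Big)\qquad\text{and}\qquad\sigma\Big(K-K^3\sum_jx_j\Big)\tag{A.5}$$

compute OR and NOR exactly, for all factors in $[1/K,K]$. We call them *Boolean cells*. They provide shift registers, periodic clocks, arbitrary Boolean functions in constant depth, and finite automata working in real time [18].

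A network that tolerates a given $K$ also tolerates all smaller values. In every construction we therefore assume that $K\ge2$ is an integer.

**Proof of Theorem 3.** Boolean cells decide all regular languages.

Conversely, let a static network decide $L$, and let $\rho(n)$ be the number of residuals of nonempty words of length at most $n$. The future of a static network depends only on its state and on the remaining input. The preceding proof therefore applies to words $p,p'$ of different lengths at most $n$, and gives $\rho(n)=O((\log(n+2))^N)$.

We finish with the classical gap argument for one-way memory (cf. Karp [16]). The bound forces $\rho(n+1)=\rho(n)$ for some $n$. The finite set of residuals of words of length at most $n$ is then closed under reading one more letter. It therefore contains the residuals of all nonempty words, and $L$ is regular. ∎

**Proof of Theorem 7.** Take $\ell=n$. Define the *type* of a word $p$ of length $n$ as the set of shapes of pairs $(x,y)$ such that a cautious segment reading $p$ leads from $x$ to $y$. There are $2^{O((\log n)^{2N})}$ types.

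Let $p$ and $p'$ have the same type, and consider the cautious run on the repeated input $pq$. Take any presentation of $p$ in this run, leading from a state $x$ to a state $y$. Some cautious segment reading $p'$ has endpoints of the same shape. By Lemma 10, some $K$-segment reading $p'$ leads from $x$ to $y$.

Making this replacement in every presentation gives a $K$-run on the repeated input $p'q$. It has the same state as the original run at every inspected time. Hence $pq\in L$ if and only if $p'q\in L$. ∎

### A.3. *Simulating a noisy network*

The next lemma is the usual backward error analysis of an inner product [10].

**Lemma 11.** *There is an integer $d$, depending only on $N$ and $K$, with the following property. Evaluating the network in binary floating-point arithmetic, with $d$-bit mantissas, unbounded exponents and rounding to nearest, produces a $K$-run.*

**Proof.** Each rounding multiplies its argument by a number in $[1-2^{-d},1+2^{-d}]$. Each term of the sum in (1) undergoes at most $m+1$ roundings, including that of its weight. For large $d$, their product lies in $[1/K,K]$. The three activation functions are exact on floating-point numbers. ∎

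The exponents of the weights may be too long to write down, and threshold cells prevent us from neglecting tiny values. We use a theorem of Frank and Tardos [17]: *for every $e\in\mathbb Q^M$ and every positive integer $H$, there is $\bar e\in\mathbb Z^M$ with $\|\bar e\|_\infty\le2^{4M^3}H^{M(M+2)}$ such that $b\cdot e$ and $b\cdot\bar e$ have the same sign for all $b\in\mathbb Z^M$ with $\|b\|_1<H$.*

**Proposition 12.** *Every language decided in polynomial time under noise $K$ belongs to* **P/poly**.

**Proof.** We simulate the run of Lemma 11 for $T=T(n)$ steps. Let $e$ list the number 1 and the exponents of the rounded nonzero weights used before time $T$. It has $M=O(T)$ entries.

Represent each exponent in the computation as $b\cdot e$, by storing the integer vector $b$. Multiplication by a weight adds one entry of $e$ and a bounded integer to the exponent. To add two numbers, compare their exponents. If these differ by more than $d+2$, the result is the summand of larger absolute value. Otherwise $O(d)$ comparisons find the exact difference of the exponents. The result is then zero, or has an exponent within $O(d)$ of theirs.

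All stored vectors thus have $\|b\|_1=O(T)$. The simulation needs only the signs of $b\cdot e$ for vectors of norm $O(T)$, and these can be computed from a vector $\bar e$ of polynomial bit length. The advice consists of $\bar e$ and the signed mantissas of the weights. ∎

### A.4. *Computing with orders of magnitude*

The *depth* of a value $x>0$ is $-\log_Kx$. For $x\in(0,1]$, $\Delta\ge0$ and Boolean values $g_j$, consider the cell

$$\sigma\Big(K^{-\Delta}x-K^2\sum_jg_j\Big).\tag{A.6}$$

If some $g_j$ equals 1, its value is exactly 0. Otherwise its depth is the depth of $x$ plus $\Delta$, with an error of at most 1. Saturation can only reduce this error. The bound does not depend on $\Delta$.

**Proposition 13.** *Suppose $L$ has Boolean circuits of size $s(n)$. Then a rational plastic network decides $L$ under noise $K$ in time $O(\sum_{j\le n}(s(j)+j))$. It has one threshold cell, an absolute constant number of saturated-linear cells, and $R(n)=2^{O(n)}$.*

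**Proof.** We store bits as widely spaced digits of a depth. Errors accumulate and the length of the input is not known in advance, so the stored bits must be copied repeatedly to larger scales.

*Cycles.* The network has four register cells, forming two pairs $(x_0,y_0)$ and $(x_1,y_1)$. It works in cycles of four steps. A shift register delays the input lines and supplies each cycle with the next four input pairs, that is, eight bits.

1. The threshold cell computes a bit $v$ from the registers, as specified below.
2. Boolean cells receive $v$, the eight input bits, and the negations of these nine bits.
3. For each register $r$ and each $e\in\{0,1\}^9$, a cell of the form (A.6) receives $r$ with a shift $\Delta(r,e)$. It is inhibited by the nine literals that are false under $e$.
4. Each register receives the sum of its $2^9$ cells, exactly one of which is nonzero.

During steps 1 and 2, each register is held by a self-connection of weight 1. Connections not in use have weight 0.

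A cycle therefore adds to the depth of each register a nonnegative integer, which can be any prescribed function of the cycle number and the nine bits. The error is at most 1 per step. In step 4, a register can instead be reset to depth 0 by a bias $K$.

*Rounds and phases.* A *round* consists of two cycles. Round 0 resets all registers, and the delayed input is supplied from round 1 on. *Phase* $k\ge0$ consists of the rounds $g$ with $18^k\le g<18^{k+1}$. The *signals* of a round are its two bits $v$ and its sixteen input bits.

To each round $g$ we may assign up to two *arguments*. An argument is a signal, or the negation of a signal, from an earlier round of the same or the preceding phase. Missing arguments count as false. We now arrange that the two bits $v$ of round $g$ are the OR and the AND of its arguments.

For $g$ in phase $k$, put

$$U_g=8^{\,2\cdot18^{k+1}-g}.$$

Phase $k$ uses the pair $(x,y)=(x_{k\bmod2},y_{k\bmod2})$, which is reset in the last cycle of that phase. Let $X$ and $Y$ be the error-free depths of this pair. The rules are as follows.

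- When a signal is produced, add $U_g$ to $X$ for each argument of each round $g$ of phase $k$ that the signal makes true.
- In both cycles of round $g$, give the threshold cell the net input $K^{-U_g/2}y-x$. If $v=1$, add $U_g$ to $Y$.

By induction, at each test of round $g$ we have

$$X-Y=\sum_{g\le h<18^{k+1}}d_hU_h,\qquad d_h\in\{0,1,2\}.$$

Here $d_h$ is the number of true arguments of $h$ produced so far, minus the number of positive tests already made in round $h$.

Indeed, if $d_g\ge1$ then $X-Y\ge U_g$, and if $d_g=0$ then $X-Y<2U_g/7$. In both cases, $X-Y$ is at distance at least $3U_g/14$ from $U_g/2$. The total depth error in the test is at most $16\cdot18^{k+1}+2$, while $U_g>8^{18^{k+1}}$. So on every $K$-run, $v=1$ exactly when $d_g\ge1$. The two tests return the OR and the AND and leave $d_g=0$, which completes the induction.

*The computation.* Phase $k\ge1$ has $17\cdot18^k$ rounds. Its first $16\cdot18^k$ rounds copy all input bits supplied before the phase began. Each of these bits was either supplied or copied during phase $k-1$, so it is a permitted argument. The remaining rounds can evaluate any circuit on these bits that has at most $18^k$ binary AND and OR gates, with free negations.

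Let $S(n)=C\sum_{j\le n}(s(j)+j)$, for a large constant $C$. For any $n'<n$, a circuit of size at most $S(n)$ on the first $n+1$ input pairs computes the two bits

$$[\,n'<|u|\le n\,]\qquad\text{and}\qquad[\,n'<|u|\le n\text{ and }u\in L\,].$$

Let $n_k$ be the largest $n\ge0$ with $S(n)\le18^k$. Whenever $n_k>n_{k-1}$, phase $k$ evaluates this circuit with $n'=n_{k-1}$ and $n=n_k$. Boolean cells hold its two results and pass them to $(y_v,y_d)$ for one step at the end of the phase.

Each word $u$ is thus answered once, correctly, at time $O(S(|u|))$. All weights are bounded by $K^3$ in absolute value, and the shifts used at time $t$ are at most $2^{O(t)}$. ∎

**Proof of Theorem 5.** Languages in **P/poly** have circuits of polynomial size, and all languages have circuits of size $O(2^n)$. Apply Propositions 12 and 13. ∎

**Proof of Theorem 6.** (a) We modify the network of Proposition 13 in three stages.

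First, replace every cell by a rectifier and temporarily allow unbounded weights. Represent false by 0 and true by any value at least 1. The gates (A.5) remain correct. A reset now has a depth error of at most 2, which the margins absorb. A register is at most $K^{t+2}$ at time $t$, so we replace the inhibition $K^2$ in (A.6) by $K^{t+4}$. By the margin in the tests, a positive net input of the former threshold cell is bounded below by a positive number depending only on $t$. Multiplying the incoming weights of this cell by a large factor makes that input at least 1. The resulting network computes the same bits.

Second, the activations at time $t$ have a bound $\Gamma(t)$ independent of the input and the noise. Choose rationals $0<\gamma(t)\le1/\Gamma(t)$. Multiply the weights between cells by $\gamma(t+1)/\gamma(t)$, and the input weights and biases by $\gamma(t+1)$. By homogeneity, every activation at time $t$ is multiplied by $\gamma(t)$. No activation now exceeds 1, so the rectifiers can be replaced by $\sigma$. If $\gamma$ decreases fast enough, all weights are bounded.

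Third, we restore the outputs. At the output time $t_k$ of phase $k$, each former output cell is either 0 or in $[\gamma(t_k),1]$. It is nonzero for at most one $k$. Connect it at time $t_k$, with a rational weight $\alpha_k>0$, to a new cell $z$ with self-weight $K^2$. A positive value of $z$ grows by a factor between $K$ and $K^3$ per step until it reaches 1, and then stays there.

Choose $\alpha_k$ and inspection times $\tau_k$ inductively. Take $\alpha_k$ so small that a signal injected at $t_k$ cannot exceed $K^{-5}$ by time $\tau_{k-1}$. Then take $\tau_k>\max(t_k,\tau_{k-1})$ so large that such a signal has certainly reached 1. At each inspection time, $z=1$ or $z\le K^{-5}$, so the cell $\sigma(K^3z-1)$ returns exactly 1 or 0. Boolean cells emit the answer after the first inspection at which the validation bit is 1.

(b) Let $T$ bound the time on inputs of length $2n$. Without threshold cells, one noise-free step is $\Lambda$-Lipschitz in the maximum norm, for a constant $\Lambda\ge2$.

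For each word $p$ of length $n$, take the state reached by the run of Lemma 11 after reading $p$, and replace its coordinates below $\Lambda^{-T}/2$ by 0. There are $O(T^N)$ possible results.

Suppose that two words $p\ne p'$ give the same result. Continue both runs without noise on the reversal of $p$. Their output cells differ by less than 1 up to time $T$, so their answers agree. Yet exactly one of the two inputs is a palindrome. Hence $2^n=O(T^N)$. ∎

### A.5. *The fading synapse*

**Proof of Theorem 8.** We first prove the upper bounds in (b). When $w(t)=2^{-t}$, the run of Lemma 11 is computable, because the rounded static weights are finitely many constants. So $L$ is recursive. Up to time $T$, all exponents are $O(T^2)$ in absolute value. For polynomial $T$, the simulation therefore takes logarithmic space.

We turn to the construction. Let $\lambda(t)=-\log_Kw(t)$. This quantity tends to infinity and changes by at most 1 per step. We use it as a unit for counting. The network cannot know in advance whether the unit is large enough, so it computes first and checks afterwards.

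*A register machine.* Fix a number of registers, each holding a depth, and a positive integer $A$. A *term* has the form $r$, $r+\lambda$, $r+2\lambda$ or $r+A$, where $r$ is a register or 0. In one cycle of $D$ steps, the machine compares all pairs of terms, receives the next $D$ input symbols, updates its finite control, and assigns a term to each register.

To implement a cycle, move the values along chains of synapses of weight 1. Add $A$ through a synapse of weight $K^{-A}$. Add $\lambda$ by sending the values, one at a time, through the fading synapse. Routing and selection use the cells (A.6) with $\Delta=0$, driven by a Boolean clock and the finite control. Each comparison uses a threshold cell, so its result is always Boolean.

The length $D$ depends only on the number of registers. With $E=6D$, and with $\lambda$ evaluated at the start of the cycle, the following hold:

- each assignment has error at most $E$;
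- a comparison is correct whenever the two terms differ by more than $E$;
- $\lambda$ changes by at most $E$ per cycle.

We set $A=100E$.

*An ideal counter machine.* Consider a machine with finitely many integer counters that it can reset, copy, increment and compare. It receives $D$ symbols of the repeated input per cycle. It can decrement a counter by counting up to its predecessor. It can fetch the $i$th input bit by waiting for a blank and counting cycles, with offsets modulo $D$ kept in its control. These routines have polynomial overhead, and the number of counters they use does not depend on $D$.

Counter machines decide all recursive languages [18]. They decide the languages of **LOGSPACE** with polynomial time and polynomial counter values [19]. So some ideal machine decides $L$ within $M_0(n)$ cycles, from any starting point in the input stream. The bound $M_0$ is polynomial if $L\in\mathbf{LOGSPACE}$.

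To imitate this machine, we increment a counter by adding $2\lambda$ to its register. We test whether one counter is smaller than another by comparing the corresponding terms $r+\lambda$ and $r'$.

*Trials.* The network makes successive trials. A trial begins with a cycle that resets all registers. Let $U$ be the value of $\lambda$ in that cycle. The trial then has two parts.

1. Imitate the ideal machine until the imitation halts. In each cycle, also add $\lambda$ to a register $J$. Let $M\ge1$ be the number of cycles used.
2. Run two nested delay loops. Each loop resets a register of its own, then adds $\lambda$ to it until it is found to exceed $J$.

If both parts finish, the network outputs the result of part 1 and holds it. Throughout the trial, a stopwatch register $W$ is increased by $A$ in each cycle. As soon as $W+A$ is found to exceed $\lambda$, the trial is aborted and a new one begins.

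In cycle $q\ge1$ of a trial, $W+A$ is within $qE$ of $qA$, and $\lambda$ is within $qE$ of $U$. Therefore

$$\text{survival of cycle }q\ \Rightarrow\ U\ge97Eq,\qquad\text{abort in cycle }q\ \Rightarrow\ U\le103Eq.\tag{A.7}$$

In particular, every trial ends within $O(U+1)$ cycles.

*Accuracy of part 1.* A counter of value $k$ has ideal depth $2kU$. During the first $M'$ cycles of a trial, each cycle increases the error of a register by at most $2M'E+E$. Every term compared during these cycles is thus within $3EM'^2$ of its ideal value. The ideal values of $r+\lambda$ and $r'$ are an odd and an even multiple of $U$, so they differ by at least $U$. Hence

$$U>7EM'^2\ \Rightarrow\ \text{the imitation is faithful during the first }M'\text{ cycles}.\tag{A.8}$$

*Duration of part 2.* While the trial survives, (A.7) shows that a register to which $\lambda$ has been added $j$ times since its reset is within $(j+2)U/97$ of $jU$. Comparisons have tolerance $E\le U/97$.

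A loop can therefore stop after $j$ additions only if $98j\ge96M-5$, and it can continue only if $96j\le98M+5$. Each completed loop thus makes between $M/2$ and $2M$ iterations. Unless it is aborted, part 2 lasts at least $M^2/4$ and at most $O(M^2)$ cycles.

*Correctness.* If a trial finishes, (A.7) gives $U\ge97EM^2/4>7EM^2$. By (A.8), its answer is correct.

*Termination.* Suppose a trial starts with $U\ge C M_0(n)^2$, for a large constant $C$. By (A.8), part 1 is faithful, so the whole trial needs $O(M_0(n)^2)$ cycles. By (A.7), it is not aborted. Every trial is finite and $\lambda(t)\to\infty$, so the network eventually answers. The construction does not depend on $w$, which proves (a).

If $w(t)=2^{-t}$, then $\lambda(t)$ is proportional to $t$, and a trial starting at time $t$ ends by time $O(t+1)$. The network therefore answers by time $O(M_0(n)^2)$. This completes the proof of (b). ∎

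## References

1. J. Cabessa and H. T. Siegelmann, The super-Turing computational power of plastic recurrent neural networks, *Int. J. Neural Syst.* **24**(8) (2014) 1450029.
2. H. T. Siegelmann and E. D. Sontag, Analog computation via neural networks, *Theor. Comput. Sci.* **131**(2) (1994) 331–360.
3. H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. Syst. Sci.* **50**(1) (1995) 132–150.
4. J. Cabessa and Y. Strozecki, Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks, arXiv:2309.17032 (2023).
5. M. Casey, The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction, *Neural Comput.* **8**(6) (1996) 1135–1178.
6. W. Maass and P. Orponen, On the effect of analog noise in discrete-time analog computations, *Neural Comput.* **10**(5) (1998) 1071–1095.
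7. W. Maass and E. D. Sontag, Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages, *Neural Comput.* **11**(3) (1999) 771–782.
8. A. Ben-Hur, A. Roitershtein and H. T. Siegelmann, On probabilistic analog automata, *Theor. Comput. Sci.* **320**(2–3) (2004) 449–464.
9. Y. Loewenstein, A. Kuras and S. Rumpel, Multiplicative dynamics underlie the emergence of the log-normal distribution of spine sizes in the neocortex in vivo, *J. Neurosci.* **31**(26) (2011) 9481–9488.
10. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd edn. (SIAM, 2002).
11. D. S. Graça, M. L. Campagnolo and J. Buescu, Robust simulations of Turing machines with analytic maps and flows, in *Proc. CiE 2005*, LNCS 3526 (Springer, 2005), pp. 169–179.
12. D. S. Graça and N. Zhong, Analytic one-dimensional maps and two-dimensional ordinary differential equations can robustly simulate Turing machines, arXiv:2109.15073 (2021).
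13. A. Puri, Dynamical properties of timed automata, *Discrete Event Dyn. Syst.* **10** (2000) 87–113.
14. E. Asarin and A. Bouajjani, Perturbed Turing machines and hybrid systems, in *Proc. LICS 2001* (IEEE, 2001), pp. 269–278.
15. J. Šíma, Analog neuron hierarchy, *Neural Netw.* **128** (2020) 199–215.
16. R. M. Karp, Some bounds on the storage requirements of sequential machines and Turing machines, *J. ACM* **14**(3) (1967) 478–489.
17. A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7**(1) (1987) 49–65.
18. M. L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967).
19. P. C. Fischer, A. R. Meyer and A. L. Rosenberg, Counter machines and counter languages, *Math. Syst. Theory* **2** (1968) 265–283.
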